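\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\begin{document}

\title{Node-adaptive optimal estimation in the time-varying $\beta$-model for dynamic directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time-varying $\beta$-model, in which $N$ snapshots of a directed network on $n$ nodes are driven by $2n-1$ unknown curves. We build a bandwidth-free estimator from path reversals and prove an oracle inequality that holds simultaneously for all curves and all times. Let $1/Q$ be the smallest edge variance. Up to logarithms, the inequality lowers the known uniform error from $Q^3\{(Nnh)^{-1/2}+h^2\}$ to $Q^{1/2}(Nnh)^{-1/2}+h^2$, and raises the admissible order of $Q$ from $(Nnh)^{1/12}$ to $Nnh$. The resulting rate is minimax optimal. The inequality also separates the nodes from one another. If edge probabilities stay away from one and no node dominates, each contrast between two nodes is estimated at the rate set by its own smoothness and their own degrees. The other curves need no smoothness when these degrees are at least one, and only bounded $4$-variation otherwise.

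\medskip\noindent
\textbf{Key words}: Adaptive estimation; $\beta$-model; Degree heterogeneity; Dynamic networks; Minimax rate
\end{abstract}

\section{Introduction}

The $\beta$-model describes a network through one activity parameter per node, and its static theory is well developed. Available results cover consistency \citep{cds}, existence of the MLE \citep{rpf,vw}, asymptotic normality \citep{yx}, directed edges \citep{ylz} and regularization \citep{ckl,shao}. Recently, \citet{fty} and \citet{fjty} estimated degree parameters by ratios of subgraph counts. The latter paper obtains node-wise minimax rates in one sparse undirected network, for nodes of diverging degree. \citet{ym} give entrywise bounds for the related static Bradley--Terry model. Work on dynamic data includes autoregressive networks \citep{jiang}, Cox models \citep{cox}, latent space models with time-specific baselines \citep{he}, and Bradley--Terry models in which all winning probabilities are Lipschitz in time \citep{bong,kt}.

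The closest work is that of \citet{du}, who introduced the time-varying directed $\beta$-model and a kernel-smoothed likelihood estimator with bandwidth $h$. They assume that the first two derivatives of all curves are bounded by $C_{Nn}$, with $C_{Nn}h\to0$. Their main theorem states that the error, uniformly over nodes and times, is
\begin{equation}\label{old}
O_p(Q^3\epsilon)\quad\text{provided that }Q^6\epsilon\to0,
\qquad \epsilon=\sqrt{\frac{\log(Nnh)}{Nnh}}+C_{Nn}h^2,
\end{equation}
where $1/Q$ is the smallest variance of an edge. In this bound, the least informative edge and the roughest curve determine the accuracy for every node.

We improve \eqref{old} in three respects, using a new estimator. First, we obtain the error $\{Q\log(Nn)/(Nnh)\}^{1/2}+C_{Nn}h^2$, with no condition on $Q$ except that this quantity tends to zero. Second, we localize the bound. The bias of a curve involves only its own smoothness near the time of interest. Under a mild condition $Q$ disappears, and only the degrees of the two nodes being compared remain. The estimator knows neither smoothness nor sparsity, and it tolerates jumps in the other curves. Third, we prove matching lower bounds, both over H\"older classes and around individual parameters, and we show that some restriction on the other curves is necessary in very sparse snapshots.

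Several ingredients are borrowed. Cancelling node effects in ratios of subgraph probabilities is the idea behind \citet{graham}, \citet{fty} and \citet{fjty}. Our normalization of such ratios follows the acceptance rules of \citet{barker} and \citet{bennett}, and it gives a time-invariance estimating equation in the sense of \citet{baddeley}. The final selection step is the method of \citet{lepski}, in the interval form of \citet{gn}. The role of the exponent $4$ parallels the smoothness threshold $1/4$ in variance function estimation \citep{wbcl}.

Section~\ref{sec:method} presents the model, the estimator and the theory. Section~\ref{sec:examples} works through three examples, and Section~\ref{sec:discussion} discusses what remains open. Proofs are in the Appendix.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$, $\sigma(x)=e^x/(1+e^x)$ and $\Lambda=\log(Nn)$. For a square matrix $\eta$, put $\|\eta\|_{\max}=\max_{i\ne j}|\eta_{ij}|$. We fix an integer $p\ge1$ and a number $K\ge0$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on them. Powers of two may have negative exponents. Dyadic subintervals of $[0,1]$ are half-open, except that those ending at $1$ are closed. For a function $g$ and an interval $W$, let
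\[
\cE_g(W)=\inf_{\deg P\le p}\ \sup_{t\in W}|g(t)-P(t)|,
\]
where the infimum is over polynomials. For $s>0$ and $j=\lceil s\rceil-1$, the class $\cH(s,L)$ consists of the functions on $[0,1]$ with $|g^{(j)}(t)-g^{(j)}(t')|\le L|t-t'|^{s-j}$, and also $|g'|\le L$ if $s>1$.

\section{Our method}\label{sec:method}

\subsection{Data structure and the model}

We use the model of \citet{du}, with time rescaled to $[0,1]$, $n\ge6$ and $N\ge2$. Adjacency matrices without self-loops are observed at times $T_1<\dots<T_N$. Given the times, all entries are independent and
\[
P\{A_{ij}(T_\ell)=1\}=\sigma\{\eta_{ij}(T_\ell)\},\qquad \eta_{ij}(t)=\alpha_i(t)+\beta_j(t),\qquad i\ne j.
\]
We set $\beta_n\equiv0$ and write $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$. For now, $\theta$ is any measurable function of time.

Split each node $i$ into two \emph{vertices}, a sender $i$ and a receiver $i'$, with potentials $x_i=\alpha_i$ and $x_{i'}=-\beta_i$. For $i\ne j$, a \emph{link} joins $i$ and $j'$. It points from $i$ to $j'$ if $A_{ij}=1$, and from $j'$ to $i$ otherwise. Thus a link points from $z$ to $z'$ with probability $\sigma(x_z-x_{z'})$.

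A \emph{contrast} is a curve $g=x_u-x_v$ with $u\ne v$. If $u$ and $v$ are of different types, we take $u$ to be the sender. The contrasts are the curves $\alpha_i+\beta_j$, $\alpha_i-\alpha_j$ and $\beta_i-\beta_j$, and they include every coordinate of $\theta$.

\subsection{Parameter estimation}

Fix a contrast $g=x_u-x_v$. In one snapshot, a path from $u$ to $v$ is $e^{g}$ times as likely to point entirely forwards as entirely backwards, whatever the potentials along the way. We turn this fact into an estimator in four steps.

\medskip\noindent\emph{Step 1: cells.}
Let $J$ be an interval containing $N_J$ snapshots, and let the \emph{size} $\lambda$ be a power of two. Put $m=\max(\lambda,1)$ and $k=\max(1/\lambda,1)$, so that $\lambda=m/k$. Cut the snapshots in $J$ into blocks of $m$ consecutive ones, discarding any remainder. Each block supplies $k$ cells, which gives $\lfloor N_J/\lambda\rfloor$ cells in all.

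To form them, let $\cR$ be the set of nodes other than those underlying $u$ and $v$. In each block, give the nodes of $\cR$ independent uniform labels in $[k]\times[4]$. Cell $\nu$ independently draws a length $D$, uniformly from $\{2,4\}$ if $u$ and $v$ have the same type and from $\{3,5\}$ otherwise. Its layers are $\cL_0=\{u\}$, $\cL_D=\{v\}$ and, for $0<r<D$, the set $\cL_r$ of nodes labelled $(\nu,r)$. These nodes are used as senders or receivers so that the types of the layers alternate. Consecutive layers are then completely linked, and different cells involve disjoint sets of observations. A \emph{path} takes one vertex from each layer. We identify it with its $D$ links.

\medskip\noindent\emph{Step 2: a bounded score.}
For a link $e$ between consecutive layers, let $X_e$ count the snapshots of the block in which $e$ points to the later layer. For a path $\gamma$ with indicator vector $1_\gamma$, define
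\[
U_\gamma(X)=\prod_{e\in\gamma}X_e,\qquad V_\gamma(X)=\prod_{e\in\gamma}(m-X_e),\qquad U=\sum_\gamma U_\gamma,\qquad V=\sum_\gamma V_\gamma .
\]
The score of the cell at $y\in\mathbb R$ is $\psi_\nu(y)=\psi_\nu^+(y)-\psi_\nu^-(y)$, where
\begin{equation}\label{score}
\psi_\nu^+(y)=\sum_\gamma\frac{U_\gamma(X)}{U(X)+e^yV(X-1_\gamma)},\qquad
\psi_\nu^-(y)=\sum_\gamma\frac{e^yV_\gamma(X)}{U(X+1_\gamma)+e^yV(X)} .
\end{equation}
Terms with zero numerator are omitted. Both sums lie in $[0,1]$, and $\psi_\nu$ is nonincreasing in $y$.

\medskip\noindent\emph{Step 3: local fits.}
Cut a dyadic interval $I$ into $2p+1$ equal pieces. The $p+1$ odd-numbered pieces are its \emph{probes}. Let the level $\delta$ run over the powers of two in $[1/(Nn),1]$, and let $\lambda$ run over those in $[1/n,N]$. Put $M_\delta=\lceil C_0\Lambda/\delta^2\rceil$. If a probe $J$ has at least $M_\delta$ cells of size $\lambda$, use the first $M_\delta$ to define
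\[
\Psi_J(P)=\frac1{M_\delta}\sum_{\nu=1}^{M_\delta}\psi_\nu(\bar P_\nu),
\]
where $\bar P_\nu$ is the average of the function $P$ over the snapshot times of cell $\nu$.

Given $(t,\delta,\lambda)$, let $I$ be the shortest dyadic interval of length at least $1/N$ that contains $t$ and has at least $M_\delta$ cells in every probe. If there is none, skip this $\lambda$. The candidates form a fixed $\delta/4$-net, in the supremum norm on $I$, of the polynomials of degree at most $p$ bounded there by $K+4\Lambda$. A candidate $P$ is \emph{accepted} if
\begin{equation}\label{accept}
\Psi_J(P-\delta)>c_0\delta\quad\text{and}\quad\Psi_J(P+\delta)<-c_0\delta\qquad\text{for every probe $J$ of $I$}.
\end{equation}
Take the smallest $\lambda$ at which some candidate is accepted, and set $\hat g_\delta(t)=P(t)$ for the first such candidate. If there is no such $\lambda$, then $\hat g_\delta(t)$ is undefined. The constants $c_0,C_0>0$ depend only on $p$ and $K$, and are chosen in the Appendix.

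\medskip\noindent\emph{Step 4: choice of level.}
Let $\kappa=(p+1)(2p+1)^p$. For $\delta=1,1/2,1/4,\dots$, intersect the intervals $[\hat g_\delta(t)-2\kappa\delta,\hat g_\delta(t)+2\kappa\delta]$ for as long as they are defined and their intersection is nonempty. Our estimator $\hat g(t)$ is the midpoint of the last intersection, or $0$ if $\hat g_1(t)$ is undefined.

\medskip
Applying this to each coordinate gives $\hat\theta(t)$. The estimator always exists. It is computable in time polynomial in $Nn$, since paths have at most five links and the nets can be taken of polynomial size.

\subsection{Theoretical properties of the estimator}

The main theorem has a single condition, which concerns the observation times.

\begin{condition}\label{cond}
The times are the order statistics of $N$ independent draws from a density $f\ge f_0>0$ on $[0,1]$.
\end{condition}

The parameters enter only through the bound. Let $Q(t)=\max_{i\ne j}1/\sigma'\{\eta_{ij}(t)\}$, so that the quantity $Q$ in \eqref{old} is $\sup_tQ(t)$. Let $d_z(t)$ be the expected out-degree of a sender $z$, or the expected in-degree of a receiver $z$. Call the time $t$ \emph{regular} if, at that time,
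\[
\max_i\alpha_i+\max_j\beta_j\le K,\qquad \max_ie^{\alpha_i}\le\frac14\sum_ie^{\alpha_i},\qquad \max_je^{\beta_j}\le\frac14\sum_je^{\beta_j}.
\]
This puts no lower bound on any edge probability. The \emph{effective degree} of $g=x_u-x_v$ is
\[
d_g(t)=\begin{cases}\min\{d_u(t),d_v(t)\}&\text{if $t$ is regular},\\ (n-1)/Q(t)&\text{otherwise},\end{cases}
\qquad d_g(W)=\inf_{t\in W}d_g(t).
\]
Every edge probability is at least $1/Q(t)$, so in both cases
\begin{equation}\label{dQ}
(n-1)/Q(t)\le d_g(t)\le n .
\end{equation}
Next, let $\cV_4(W)=\sup\sum_j\|\eta(t_j)-\eta(t_{j-1})\|_{\max}^4$, with the supremum over finite increasing sequences in $W$. The influence of the other curves is measured by $R_g(W)$. We set
\[
R_g(W)=0\qquad\text{if } d_g(W)\ge1\ \text{ or }\ \cV_4(W)\le\Lambda .
\]
Otherwise, $R_g(W)$ is the largest value of $\|\eta(T_\ell)-\eta(T_{\ell'})\|_{\max}^2$ over $T_\ell,T_{\ell'}\in W$ with $|\ell-\ell'|<2/d_g(W)$.

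\begin{theorem}\label{thm1}
Suppose Condition~\ref{cond} holds. For $t\in[0,1]$ and $h\in(0,1]$, put $W=[t-h,t+h]\cap[0,1]$ and
\begin{equation}\label{rho}
\rho_g(t,h)=\cE_g(W)+\sqrt{\frac{\log(Nn)}{Nh\,d_g(W)}}+R_g(W).
\end{equation}
There is a constant $C=C(p,K,f_0)$ such that for every $\theta$, with probability at least $1-2N^{-2}$,
\[
|\hat g(t)-g(t)|\le C\rho_g(t,h)
\]
simultaneously for all contrasts $g$, all $t\in[0,1]$, and all $h$ with $Nh\ge C\log N$ and $\rho_g(t,h)\le1/C$.
\end{theorem}

The estimator does not involve $h$, so the bound can be minimized over $h$ separately for each curve and each time. To compare it with \eqref{old}, we discard this freedom and use \eqref{dQ}.

\begin{corollary}\label{cor1}
Suppose Condition~\ref{cond} holds, and the first two derivatives of all coordinates of $\theta$ are bounded by $C_{Nn}$. Let $N\to\infty$, with $n$ fixed or growing. If $C\log N/N\le h\le1$, $C_{Nn}h\to0$ and $Q=o\{Nnh/\log(Nn)\}$, then
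\[
\sup_{t\in[0,1]}\|\hat\theta(t)-\theta(t)\|_\infty=O_p\Bigg(\sqrt{\frac{Q\log(Nn)}{Nnh}}+C_{Nn}h^2\Bigg).
\]
\end{corollary}

\begin{remark}
The factor $Q^3$ in \eqref{old} becomes $Q^{1/2}$ in the stochastic term and vanishes from the bias. The two logarithms have the same order whenever $Nnh$ is at least a fixed power of $Nn$. For constant $C_{Nn}$, the condition in \eqref{old} allows at best $Q=o\{(Nn/\Lambda)^{1/15}\}$, while Corollary~\ref{cor1} gives consistency for $Q=o(Nn/\Lambda)$. Expected degrees in a snapshot may therefore be almost as small as $\Lambda/N$. We require $Nh\gtrsim\log N$ where \citet{du} ask only for $Nh\to\infty$. Section~\ref{sec:kernel} shows that no estimator can avoid this.
\end{remark}

We turn to optimality. The next bound applies around an arbitrary parameter.

\begin{theorem}\label{thm2}
Let $f\equiv1$, and fix $s>0$ and $C_1\ge1$. Let $x^0$ be any system of potential curves. Let $\cZ$ be a nonempty set of vertices whose expected degrees under $x^0$ never exceed $d$, and let $v\notin\cZ$. Suppose that $h\le1/4$, $Lh^s\le1$ and
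\begin{equation}\label{lowercond}
L^2h^{2s+1}Nd\le C_1\log(|\cZ|/h)\qquad\text{or}\qquad Nh\le C_1\log N .
\end{equation}
Let $\mathcal P$ consist of the models obtained by adding to a single $x^0_z$, $z\in\cZ$, a function in $\cH(s,L)$ bounded by $Lh^s$. There is $c=c(s,C_1)>0$ such that, for all large $N$ and all estimators $\tilde g_z$,
\[
\sup_{\mathcal P}P\Big\{\max_{z\in\cZ}\sup_t|\tilde g_z(t)-x_z(t)+x_v(t)|\ge cLh^s\Big\}\ge\frac14 .
\]
\end{theorem}

\begin{remark}
Consider a regular parameter whose degrees keep their order over time, and a contrast $g\in\cH(s,L)$ with $s\le p+1$ and effective degree of order $d$. At the best admissible $h$, the first two terms of \eqref{rho} have order
\begin{equation}\label{noderate}
L^{1/(2s+1)}\Big(\frac{\Lambda}{Nd}\Big)^{s/(2s+1)}+L\Big(\frac{\log N}N\Big)^s .
\end{equation}
Let $\cZ$ contain only the endpoint of $g$ with the smaller degree. If \eqref{noderate} tends to zero and $\log(1/h)\asymp\Lambda$, Theorem~\ref{thm2} shows that this order cannot be improved, even when all other potentials are known.
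\end{remark}

Taking $\cZ$ to be the set of all senders gives the global minimax rate.

\begin{corollary}\label{cor2}
Let $f\equiv1$ and $N\to\infty$, and fix $0<s\le p+1$ and $\varepsilon>0$. For $L\ge1$ and $Q\ge8$, which may vary with $N$, let $\Theta$ be the set of $\theta$ with all coordinates in $\cH(s,L)$ and $\sup_tQ(t)\le Q$. Put
\[
h=\max\Big\{\Big(\frac{Q\Lambda}{NnL^2}\Big)^{1/(2s+1)},\ \frac{\log N}{N}\Big\}.
\]
If $Lh^{\min(s,1)}\to0$ and $n/h\ge N^\varepsilon$, then the minimax rate in probability over $\Theta$, for the loss $\sup_t\|\cdot\|_\infty$, is $Lh^s$, and $\hat\theta$ attains it. Moreover, if $L$ is fixed and $n\ge N^\varepsilon$, uniformly consistent estimation over $\Theta$ is possible if and only if $Q\Lambda/(Nn)\to0$.
\end{corollary}

Finally, the term $R_g$ cannot be deleted from \eqref{rho}, even for a constant curve.

\begin{proposition}\label{prop1}
Let $f\equiv1$, $0<d\le1$ and $N(d^2+d/n)\ge1$. Consider all $\theta$ for which $\alpha_1$ is constant and $|\eta_{ij}(t)-\log(d/n)|\le1$ for all $t$ and $i\ne j$. There is an absolute constant $c>0$ such that every estimator $\tilde\alpha_1$ satisfies
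\[
\sup_\theta P\big[\,|\tilde\alpha_1-\alpha_1|\ge c\{N(d^2+d/n)\}^{-1/2}\big]\ge\frac14 .
\]
\end{proposition}

In this class all effective degrees have order $d$. The lower bound is of larger order than $\{\Lambda/(Nd)\}^{1/2}$ once $(d+1/n)\Lambda\to0$. Hence the threshold $d_g\ge1$, above which the other curves need no smoothness, is sharp up to a logarithm.

\section{Examples}\label{sec:examples}

\subsection{Example 1: One inactive node}

Let $N=n\to\infty$ and let all coordinates lie in $\cH(2,1)$. Suppose $\alpha_1$ and $\beta_1$ equal $-\log n+O(1)$, and the other coordinates are bounded by $K/2$. Then $Q\asymp n^2$, so neither \eqref{old} nor Corollary~\ref{cor1} applies. However, every time is regular for large $n$. Theorem~\ref{thm1} gives the uniform rate $(\log n/n)^{2/5}$ for the two curves of node $1$, and $(\log n/n^2)^{2/5}$ for all other coordinates.

\subsection{Example 2: Change points in other curves}

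Let $g\in\cH(s,1)$ with $s\le p+1$, $d_g\ge d$, $N\to\infty$ and $\Lambda/(Nd)\to0$. If $d\ge1$, Theorem~\ref{thm1} gives the rate \eqref{noderate} even when the other curves jump between every two snapshots. If $d<1$, the same rate holds whenever $\cV_4([0,1])=O(1)$. This covers uniformly $1/4$-H\"older curves interrupted by a bounded number of common change points of bounded size.

\subsection{Example 3: Comparison with the kernel estimator}\label{sec:kernel}

The statement \eqref{old} needs two qualifications. First, it fails at the endpoints. Fix $n$ and take $f\equiv1$, $\alpha_i(t)=t$, $\beta_j=0$, the Epanechnikov kernel and $h=N^{-1/5}$. At $t=0$, the kernel estimator equates the fitted out-degree of node $1$ to its kernel average, which is $(n-1)\{1/2+3h/32+O_p(h^2)\}$. Its error is therefore at least of order $N^{-1/5}$. Corollary~\ref{cor1} gives $(\log N/N)^{2/5}$ for our estimator on all of $[0,1]$.

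Second, $Nh\to\infty$ is not enough. With bounded $Q$ and $C_{Nn}$, $n=N^4$ and $h=\sqrt{\log N}/N$, the bound \eqref{old} is $O_p(\log N/N^2)$. By the second case of \eqref{lowercond}, no estimator has worst-case error of smaller order than $(\log N/N)^2$.

\section{Discussion}\label{sec:discussion}

We have determined the optimal uniform rate in the time-varying directed $\beta$-model and shown that its curves can be estimated at their individual rates by a single procedure. We mention two open directions.

First, our results concern a new estimator whose constants are conservative, and we have not studied it numerically. We also prove no limit distribution. A practical calibration of the score \eqref{score}, together with a central limit theorem, would be useful.

Second, at irregular times our bound uses $(n-1)/Q(t)$. This is optimal in the worst case but need not be optimal at every parameter. It would be interesting to replace it by the exact Fisher information for the contrast, which may require longer paths with layers chosen from the data.

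\section*{Appendix: Proofs of Theorem~\ref{thm1}, Theorem~\ref{thm2}, their corollaries and Proposition~\ref{prop1}}

We begin with two lemmas about one cell. Until the end of the proof of Theorem~\ref{thm1}, $\E$ denotes expectation given the times, labels and lengths. For a cell $\nu$, let $\omega_\nu$ be the largest value of $\|\eta(T_\ell)-\eta(T_{\ell'})\|_{\max}$ over two of its snapshots. In particular, $\omega_\nu=0$ if $m=1$.

\begin{lemma}\label{lem1}
For every $y$ there is $\zeta$ with $|\zeta|\le\omega_\nu^2$ such that
\begin{equation}\label{balance}
\E\psi_\nu(y)=(1-e^{y-\bar g_\nu+\zeta})\,\E\psi_\nu^+(y).
\end{equation}
If no layer is empty, then also
\begin{equation}\label{overlap}
\frac1{\E\psi_\nu^+(y)}\le\frac{\E U^2}{(\E U)^2}+e^{y-\bar g_\nu+3\omega_\nu^2}\,\frac{\E V^2}{(\E V)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a link $e$ and let $o_1,\dots,o_m$ be its odds of pointing forwards in the $m$ snapshots. Write the $j$th elementary symmetric polynomial of these odds as $\binom mj s_j$. Then $P(X_e=j)$ is proportional to $\binom mjs_j$, so
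\[
\frac{jP(X_e=j)}{(m-j+1)P(X_e=j-1)}=\frac{s_j}{s_{j-1}},\qquad 1\le j\le m.
\]
Newton's inequalities state that $s_j^2\ge s_{j-1}s_{j+1}$ \citep[Theorem 51]{hlp}. Hence this ratio lies between the harmonic mean $s_m/s_{m-1}$ and the arithmetic mean $s_1$ of the odds. The numbers $\log o_\ell$ have range at most $\omega_\nu$. By Hoeffding's lemma, the logarithms of both means are within $\omega_\nu^2/8$ of $m^{-1}\sum_\ell\log o_\ell$.

Along a path, these average log-odds telescope to $\bar g_\nu$. Let $\pi$ be the law of $X$, which is a product over links. Since $D\le5$, whenever $U_\gamma(X)>0$ we obtain
\begin{equation}\label{reversal}
e^{\bar g_\nu-\omega_\nu^2}\le\frac{\pi(X)U_\gamma(X)}{\pi(X')V_\gamma(X')}\le e^{\bar g_\nu+\omega_\nu^2},\qquad X'=X-1_\gamma .
\end{equation}
The map $X\mapsto X'$ is a bijection from $\{U_\gamma>0\}$ onto $\{V_\gamma>0\}$. Put $H=U(X)+e^yV(X')$. Summing over pairs $(X,\gamma)$ with $U_\gamma(X)>0$, we have
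\[
\E\psi_\nu^+(y)=\sum\frac{\pi(X)U_\gamma(X)}{H},\qquad \E\psi_\nu^-(y)=e^y\sum\frac{\pi(X')V_\gamma(X')}{H}.
\]
Comparing the sums term by term proves \eqref{balance}. By the Cauchy--Schwarz inequality and \eqref{reversal},
\[
(\E U)^2\le\E\psi_\nu^+(y)\sum\pi(X)U_\gamma(X)H\le\E\psi_\nu^+(y)\big\{\E U^2+e^{y+\bar g_\nu+\omega_\nu^2}\E V^2\big\}.
\]
Finally, \eqref{reversal} gives $\E U\ge e^{\bar g_\nu-\omega_\nu^2}\E V$, and \eqref{overlap} follows.
\end{proof}

\begin{lemma}\label{lem2}
Condition on the times. Let $t_\nu$ be the first time in cell $\nu$, and suppose $\lambda d_g(t_\nu)\ge1$. There is an event $G_\nu$ with the following properties, where all constants depend only on $K$.
\begin{enumerate}
\item[(i)] It prescribes the value of $D$, and otherwise is an increasing event in the sets of nodes labelled $(\nu,1),\dots,(\nu,4)$.
\item[(ii)] Its probability is at least a constant $c_1>0$.
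\item[(iii)] If $G_\nu$ holds and $\omega_\nu\le1$, then no layer is empty, $\E U^2\lesssim(\E U)^2$ and $\E V^2\lesssim(\E V)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All parameters are evaluated at $t_\nu$. We use the following fact several times. A sum $S$ of independent $[0,a]$-valued variables with mean $\mu>0$ has second moment at most $\mu^2+a\mu$. By the Paley--Zygmund inequality,
\begin{equation}\label{pz}
P(S\ge\mu/2)\ge\{4(1+a/\mu)\}^{-1}.
\end{equation}

\emph{Case 1: $t_\nu$ is regular.}
For a set $S$ of nodes write $\cA(S)=\sum_{l\in S}e^{\alpha_l}$ and $\cB(S)=\sum_{l\in S}e^{\beta_l}$. Let $\cA$ and $\cB$ be the totals over $[n]$. Suppose first that $u=i$ and $v=j'$. Since $d_u\le e^{\alpha_i}\cB$ and $d_v\le e^{\beta_j}\cA$,
\begin{equation}\label{mass}
\lambda e^{\alpha_i}\cB\ge1,\qquad \lambda e^{\beta_j}\cA\ge1 .
\end{equation}
For every $l$ we get $e^{\beta_l}\le\min(e^{K-\alpha_i},\cB)\le e^K\cB/k$, and likewise $e^{\alpha_l}\le e^K\cA/k$. Define
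\[
G_\nu=\{D=3,\ \ \cB(\cL_1)\ge\cB/(64k),\ \ \cA(\cL_2)\ge\cA/(64k)\}.
\]

By regularity, $\cB(\cR)\ge\cB/2$ and $\cA(\cR)\ge\cA/2$. We can split $\cR$ into two parts whose $\cB$-weights differ by at most $\cB/4$, so each has weight at least $\cB/8$. One part, say $\cR_2$, has $\cA(\cR_2)\ge\cA/4$. Call the other $\cR_1$. Given $D=3$, the sums $\cB(\cL_1\cap\cR_1)$ and $\cA(\cL_2\cap\cR_2)$ are independent, with means at least $\cB/(32k)$ and $\cA/(32k)$. Thus \eqref{pz} proves (ii).

Suppose $G_\nu$ holds and $\omega_\nu\le1$. Throughout the block, $P(A_{ll_1}=1)\asymp e^{\alpha_l+\beta_{l_1}}$ and $P(A_{ll_1}=0)\gtrsim1$ for $l\ne l_1$. Let $Y_r$ count the adjacency entries equal to one between $\cL_{r-1}$ and $\cL_r$, over all snapshots of the block. The $Y_r$ are independent sums of independent Bernoulli variables. A forward path has entries $1,0,1$ and a backward path has entries $0,1,0$. Therefore
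\[
U\le mY_1Y_3,\qquad \E U\gtrsim m\,\E Y_1\E Y_3,\qquad V\le m^2Y_2,\qquad \E V\gtrsim m^2\E Y_2 .
\]
Since $\E Y_r^2\le(\E Y_r)^2+\E Y_r$, it suffices for (iii) that each $\E Y_r\gtrsim1$. For $r=1,3$ this follows from $G_\nu$ and \eqref{mass}. Also $\E Y_2\gtrsim m\cA\cB/k^2$. If $k=1$, the right side is $\lambda\cA\cB\ge\lambda e^{\alpha_i}\cB\ge1$. If $k>1$, it is $\lambda^2\cA\cB\ge e^{-\alpha_i-\beta_j}\ge e^{-K}$.

If $u$ and $v$ are both senders, the first inequality in \eqref{mass} holds for each of them. Take $G_\nu=\{D=2,\ \cB(\cL_1)\ge\cB/(64k)\}$. Again (ii) follows from \eqref{pz}. Now $U\le mY_1$ and $V\le mY_2$, with $\E U\gtrsim m\E Y_1$, $\E V\gtrsim m\E Y_2$ and $\E Y_1,\E Y_2\gtrsim1$. This gives (iii). For two receivers, exchange $\cA$ with $\cB$ and $Y_1$ with $Y_2$.

\smallskip
\emph{Case 2: $t_\nu$ is not regular.}
Write $Q=Q(t_\nu)$. Then $\lambda\ge Q/n$ and $k\le n$. Put $b=n/(80k)$, so that $mb\ge Q/80$. Let $G_\nu$ be the event that $D\ge4$ and each interior layer has at least $b$ nodes. The set $\cR$ contains four disjoint groups of size $\lfloor(n-2)/4\rfloor\ge n/10$. The numbers of nodes of group $r$ labelled $(\nu,r)$ are independent binomial variables with means at least $n/(40k)\ge1/40$. Hence \eqref{pz} proves (ii).

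Suppose $G_\nu$ holds and $\omega_\nu\le1$. For a link $e$ from $z\in\cL_{r-1}$ to $z'\in\cL_r$, call $r$ its position and $\varphi(e)=\max(x_{z'}-x_z,0)$ its cost. Extend $\varphi$ additively to sets of links. Since $1/\sigma'(x)\ge e^{|x|}$, we have $\varphi(e)\le\log Q$. Moreover, $\mu_e:=\E X_e\asymp me^{-\varphi(e)}$. For a subset $F$ of a path, put
\[
Z_F=\sum_{\gamma\supseteq F}\ \prod_{e\in\gamma\setminus F}\mu_e .
\]
Expanding $U^2$ and using $\E X_e^2\le\mu_e^2+\mu_e$ on the links shared by two paths gives
\[
\E U^2\le\sum_\gamma\Big(\prod_{e\in\gamma}\mu_e\Big)\sum_{F\subseteq\gamma}Z_F\le2^D\,\E U\max_FZ_F .
\]
It remains to prove $Z_F\lesssim\E U$. Let $q=|F|$.

If $q=D$, then $Z_F=1$. Every path has cost at most $(D-1)\log Q$. This is clear if one of its links has zero cost. Otherwise the cost telescopes to $x_v-x_u$, which is at most $3\log Q$ because any two vertices are joined by at most three links. Hence $\E U\gtrsim m^D(b/Q)^{D-1}\gtrsim1$.

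If $q<D$, choose a position $r_0$ not used by $F$. To a link of $F$ in position $r$, assign layer $r$ if $r<r_0$ and layer $r-1$ if $r>r_0$. This marks $q$ distinct interior layers, and each link of $F$ touches its assigned layer. For a path $\gamma\supseteq F$, consider the paths $\gamma'$ that agree with $\gamma$ outside the marked layers. There are at least $b^q$ of them. The families arising from different $\gamma$ are disjoint, since $F$ determines $\gamma$ in the marked layers. We claim that
\begin{equation}\label{replace}
\varphi(\gamma')\le\varphi(\gamma\setminus F)+q\log Q .
\end{equation}

A maximal run of $j$ marked layers is touched by a segment of $j+1$ consecutive links. Different runs have disjoint segments. In $\gamma$, exactly $j$ links of the segment belong to $F$, namely those assigned to the run. If some link of the segment in $\gamma'$ has zero cost, that segment costs at most $j\log Q$. Otherwise its cost equals the difference between the potentials at its two ends, which it shares with $\gamma$. This difference is at most the cost of the segment in $\gamma$, and so at most $j\log Q$ plus the cost of the one link outside $F$. The two paths coincide outside the segments. Summing over runs proves \eqref{replace}, and therefore
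\[
\E U\gtrsim m^Db^qQ^{-q}\sum_{\gamma\supseteq F}e^{-\varphi(\gamma\setminus F)}\gtrsim(mb/Q)^qZ_F\gtrsim Z_F .
\]
Replacing $x$ by $-x$ in this argument gives the bound for $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Step 1: means of the scores.}
Every cell satisfies
\begin{equation}\label{centre}
|\E\psi_\nu(\bar g_\nu)|\le2\omega_\nu^2 .
\end{equation}
This follows from \eqref{balance} if $\omega_\nu\le1$, and from $|\psi_\nu|\le1$ otherwise.

Suppose now that $\lambda d_g(t_\nu)\ge1$ and $G_\nu$ holds. If $\omega_\nu\le1$, the two lemmas give a constant $c_2\in(0,1/2]$ such that $2c_2\le\E\psi_\nu^+(y)\le1$ for $|y-\bar g_\nu|\le1$. For $0\le a\le1$ and $|\zeta|\le1$ we have $1-e^{-a+\zeta}\ge a/2-2|\zeta|$ and $1-e^{a+\zeta}\le-a+|\zeta|$. Thus \eqref{balance} yields
\begin{equation}\label{slope}
\E\psi_\nu(\bar g_\nu-a)\ge c_2a-2\omega_\nu^2,\qquad \E\psi_\nu(\bar g_\nu+a)\le-c_2a+2\omega_\nu^2 .
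\end{equation}
These inequalities are trivial if $\omega_\nu>1$. Off $G_\nu$, they hold with $0$ in place of $c_2$, by \eqref{centre} and monotonicity. We set $c_0=c_1c_2/8$.

\smallskip
\emph{Step 2: three events.}
At most $8(p+1)(Nn)^4$ quadruples $(g,J,\lambda,\delta)$ give rise to a statistic $\Psi_J$. Consider the following statements.
\begin{enumerate}
\item[(a)] For each dyadic $I$ with $N|I|\ge(C/2)\log N$, every probe of $I$ contains at least $f_0N|I|/(4p+2)$ snapshots.
\item[(b)] For each quadruple with $\lambda d_g(J)\ge1$, the event $G_\nu$ holds for at least $c_1M_\delta/2$ of the first $M_\delta$ cells.
\item[(c)] For each quadruple and each $a\in\{0,\pm\delta/2\}$, we have $|\Psi_J(g+a)-\E\Psi_J(g+a)|\le c_0\delta/4$.
\end{enumerate}
For large $C$, the binomial Chernoff bound and a union bound over at most $2N(p+1)$ probes show that (a) fails with probability at most $N^{-2}$.

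For (b) we use three facts from \citet{dr}. The indicators of the values of independent discrete variables are negatively associated. Nondecreasing functions of disjoint subfamilies of a negatively associated family are negatively associated. Hoeffding's inequality holds for such variables. By Lemma~\ref{lem2}(i) and (ii), given the times, (b) fails for one quadruple with probability at most $\exp(-c_1^2M_\delta/2)$.

Given the times, labels and lengths, the scores of different cells are independent and lie in $[-1,1]$. So (c) fails for one quadruple with probability at most $6\exp(-M_\delta c_0^2\delta^2/32)$.

We choose $C_0=C_0(p,K)\ge64/c_0^2$ so large that (b) and (c) together fail with probability at most $N^{-2}$. The rest of the proof is deterministic and assumes (a)--(c).

\smallskip
\emph{Step 3: a reference window.}
Fix $g,t,h$ as in the theorem, and write $\rho=\rho_g(t,h)$ and $d=d_g(W)$. Let $C_2\ge8/c_0$ be a large constant depending on $p,K,f_0$, and take $C\ge8\kappa C_2$. Let $\delta_*$ and $\lambda_*$ be the powers of two with
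\[
C_2\rho\le\delta_*<2C_2\rho,\qquad 1/d\le\lambda_*<2/d .
\]
Both lie in their grids, because $d\le n$ and $(Nd)^{-1/2}\le\rho\le1/C$.

Let $I_*\subseteq W$ be the dyadic interval containing $t$ with length in $(h/2,h]$. Fix a level $\delta\ge\delta_*$. By (a), every probe $J$ of $I_*$ satisfies
\[
\frac{N_J}{\lambda_*}\ge\frac{f_0Nhd}{16p+8}\ge\frac{f_0C_2^2}{16p+8}\cdot\frac{\Lambda}{\delta^2}\ge M_\delta
\]
if $C_2$ is large enough. Hence, for every size $\lambda\le\lambda_*$, the interval $I$ used by the estimator at $(t,\delta,\lambda)$ exists and is contained in $I_*$.

Let $J$ be a probe of such an $I$, and let $\overline{\omega^2}$ be the average of $\omega_\nu^2$ over its first $M_\delta$ cells. We claim that $\overline{\omega^2}\le c_0\delta/8$. If $\lambda\le1$, the average is zero, and this is always the case when $d\ge1$. If $\lambda>1$, the cells occupy disjoint consecutive blocks of times, so $\sum_\nu\omega_\nu^4\le\cV_4(W)$. When $\cV_4(W)\le\Lambda$, the Cauchy--Schwarz inequality gives
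\[
\overline{\omega^2}\le(\Lambda/M_\delta)^{1/2}\le c_0\delta/8 .
\]
In the remaining case, each cell has fewer than $2/d$ snapshots, so $\omega_\nu^2\le R_g(W)\le\delta/C_2$. This proves the claim.

From \eqref{centre} and (c) we now obtain
\begin{equation}\label{null}
|\Psi_J(g)|\le c_0\delta/2\qquad\text{for }\lambda\le\lambda_* .
\end{equation}
From \eqref{slope}, (b) and (c) we obtain
\begin{equation}\label{power}
\Psi_J(g-\delta/2)\ge\tfrac32c_0\delta,\qquad \Psi_J(g+\delta/2)\le-\tfrac32c_0\delta\qquad\text{for }\lambda=\lambda_* .
\end{equation}

\smallskip
\emph{Step 4: some candidate is accepted.}
Since $d\ge1/N$, we have $|g|\le K+3\Lambda$ on $W$. Indeed, at an irregular time $|g|\le3\log Q(t)\le3\Lambda$. At a regular time, $e^{\alpha_i}\cB\in[1/N,ne^K]$ for a sender endpoint $i$ of $g$, and $e^{\beta_j}\cA\in[1/N,ne^K]$ for a receiver endpoint $j'$. This gives $|g|\le K+\Lambda$ for endpoints of the same type. Together with $\cA\cB\le n^2e^K$, it gives $-K-2\Lambda\le g\le K$ for endpoints of different types.

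Choose a polynomial $P_*$ of degree at most $p$ with $|P_*-g|\le\delta/4$ on $W$. It is bounded there by $K+4\Lambda$. So at size $\lambda_*$ some candidate $P$ satisfies $|P-g|\le\delta/2$ on $I$. By monotonicity and \eqref{power}, it is accepted. Thus $\hat g_\delta(t)$ is defined, and it comes from a size $\lambda\le\lambda_*$.

\smallskip
\emph{Step 5: every such accepted candidate is accurate.}
Let $P$ be accepted at a size $\lambda\le\lambda_*$. By \eqref{accept} and \eqref{null},
\[
\Psi_J(P-\delta)>\Psi_J(g)>\Psi_J(P+\delta)
\]
for each probe $J$. By monotonicity, $P-g<\delta$ at some point of $J$, and $P-g>-\delta$ at some point of $J$. As $P-P_*$ is continuous, each probe contains a point at which $|P-P_*|\le5\delta/4$. These $p+1$ points are at least $|I|/(2p+1)$ apart. Lagrange interpolation gives $|P-P_*|\le5\kappa\delta/4$ on $I$, and hence $|\hat g_\delta(t)-g(t)|\le2\kappa\delta$.

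It follows that the intervals at all levels $\delta\ge\delta_*$ contain $g(t)$. The intersection procedure therefore reaches the level $\delta_*$, and $\hat g(t)$ lies in the interval of that level. We conclude that $|\hat g(t)-g(t)|\le4\kappa\delta_*\le C\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
For each coordinate $g$, Taylor's formula gives $\cE_g(W)\le C_{Nn}h^2/2$. Also $\cV_4(W)\le(4C_{Nn}h)^4\to0$, so eventually $R_g(W)=0$. Apply Theorem~\ref{thm1} with \eqref{dQ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We use the standard bump construction \citep[Chapter 2]{tsy}. Let $\phi\ge0$ be smooth and supported in $(0,1)$, with maximum $1$. Let $\tau\in(0,1]$ be small, depending on $s$ and $C_1$.

Suppose the first inequality in \eqref{lowercond} holds. For $z\in\cZ$ and $0\le j<\lfloor1/h\rfloor$, add $\tau Lh^s\phi(t/h-j)$ to $x_z^0$. This gives $M=|\cZ|\lfloor1/h\rfloor\ge4$ models in $\mathcal P$. Any two are at distance at least $\tau Lh^s$ in the loss of the theorem. For $|a|\le1$, the Kullback--Leibler divergence of $\mathrm{Bernoulli}\{\sigma(y+a)\}$ from $\mathrm{Bernoulli}\{\sigma(y)\}$ is at most $2a^2\sigma(y)$. An interval of length $h$ contains $Nh$ snapshots on average. The divergence of each model from $x^0$ is therefore at most
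\[
\Delta=2\tau^2L^2h^{2s+1}Nd\le4\tau^2C_1\log M .
\]
By Fano's inequality, every test among the $M$ models has maximal error probability at least $1-(\Delta+\log2)/\log M$. This is at least $1/4$ for small $\tau$, which proves the claim with $c=\tau/2$.

Suppose instead that $Nh\le C_1\log N$, and put $q=\lceil2N/\log N\rceil$. For one $z\in\cZ$, add $\tau Lh^s\sum_{j=0}^{q-1}\xi_j\phi(qt-j)$ to $x_z^0$, with independent uniform signs $\xi_j$. Since $qh\le3C_1$, these models belong to $\mathcal P$ for small $\tau$. The number of intervals $(j/q,(j+1)/q)$ containing no snapshot has mean $q(1-1/q)^N\to\infty$. Its variance is at most its mean, because the indicators of emptiness are negatively correlated. So an empty interval exists with probability tending to one. Given the data, the sign on the first empty interval is still uniform. Every estimator then has error at least $\tau Lh^s$ with conditional probability at least $1/2$.
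\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Apply Theorem~\ref{thm1} with $Ch$ in place of $h$. By Taylor's formula and \eqref{dQ}, the first two terms of \eqref{rho} are $O(Lh^s)$. If $s\ge1$, then $\cV_4(W)=O\{(Lh)^4\}\to0$, so eventually $R_g(W)=0$. If $s<1$, then $R_g(W)=O\{(Lh^s)^2\}$. This proves the upper bound, and also the sufficiency of $Q\Lambda/(Nn)\to0$.

For the lower bound, apply Theorem~\ref{thm2} around $\alpha_i^0=2-\log Q$, $\beta_j^0=0$. Take $\cZ$ to be the set of senders, $v=n'$ and $d=e^2n/Q$. Every model in $\mathcal P$ has $|\eta_{ij}|\le\log Q-1$, so $Q(t)\le3+Q/e\le Q$ and the model lies in $\Theta$. Since $\log(n/h)\ge\max(\log n,\varepsilon\log N)$, condition \eqref{lowercond} holds with $C_1$ depending on $\varepsilon$.

Finally, suppose that $L$ is fixed, $n\ge N^\varepsilon$, and $Q\Lambda/(Nn)$ is bounded away from zero along a subsequence. Then $Nd=O(\log n)$ along it. Theorem~\ref{thm2} applies with a small constant in place of $h$ and rules out consistency.
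\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Let $y=\log(d/n)\le-\log6$. On $[y-1,y+1]$ we have $\sigma'\asymp\sigma''\asymp d/n$. For $0<a\le1/2$, convexity gives $w\in(0,a)$ with
\[
\sigma(y-w+a)+\sigma(y-w-a)=2\sigma(y),
\]
and Taylor's formula gives $w\asymp a^2$. Thus $\sigma(y-w\pm a)=\sigma(y)\pm\Delta$, where $\Delta\lesssim ad/n$.

Under the null hypothesis, let $\alpha_i=y$ and $\beta_j=0$ for all $i,j$. Under the alternative, let $\xi(t)$ take independent uniform signs on $N^3$ equal subintervals of $[0,1]$, and put
\[
\alpha_1=y-2w,\qquad \alpha_i=y-w+a\xi\quad(i>1),\qquad \beta_j=w-a\xi\quad(j<n).
\]
All these parameters belong to the stated class. For $1<j<n$, the edges $(1,j)$ and $(j,n)$ have probabilities $\sigma(y)-\xi\Delta$ and $\sigma(y)+\xi\Delta$. The edge $(1,n)$ has probability $\sigma(y)-\Delta_0$ with $0<\Delta_0\lesssim wd/n$. All other edges have their null probability.

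With probability at least $1-1/(2N)\ge3/4$, the times fall in different subintervals. Given such times, the snapshots are independent under the mixture over $\xi$. Averaging over two independent signs $\xi,\xi'$, the $\chi^2$ divergence of one snapshot from the null satisfies
\[
1+\chi^2=\Big(1+\frac{\Delta_0^2}{\sigma'(y)}\Big)\,\E_{\xi,\xi'}\Big(1+\frac{\xi\xi'\Delta^2}{\sigma'(y)}\Big)^{2(n-2)}
\le\exp\Big\{\frac{\Delta_0^2}{\sigma'(y)}\Big\}\cosh\Big\{\frac{2n\Delta^2}{\sigma'(y)}\Big\}.
\]
As $\cosh z\le e^{z^2/2}$, the logarithm of the right side is $O\{a^4(d^2+d/n)\}$. Take $a^4$ to be a small constant multiple of $1/\{N(d^2+d/n)\}$. The conditional total variation distance for all $N$ snapshots is then at most $1/4$, so the unconditional distance is at most $1/2$. The two values of $\alpha_1$ differ by $2w$. By Le Cam's two-point bound, every estimator has error at least $w\asymp\{N(d^2+d/n)\}^{-1/2}$ with probability at least $1/4$ under one of the hypotheses.
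\end{proof}

\end{document}
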